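# Matrix Completion has No Spurious Local Minimum at a Rate Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Lee and Ma showed that the regularized least-squares objective for positive semidefinite matrix completion has no spurious local minimum once enough entries are observed. The best sampling rate known for this property is quadratic in the rank, the coherence and the condition number. We determine the correct rate up to an absolute constant. For a $d\times d$ matrix of rank $r$, coherence $\mu$ and condition number $\kappa$, every second order critical point recovers the matrix when entries are observed with probability
$$p\gtrsim \frac{\mu r}{d}\big(\log d+\kappa\log(2\mu r\kappa)\big).$$
For bounded $\kappa$ this is the information-theoretic limit. Below a constant multiple of this rate, there are matrices for which the objective has an incorrect local minimum however the regularizer is tuned. The positive result extends to approximate critical points and to noisy observations.

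## 1 Introduction

In matrix completion we see a few entries of a low rank matrix and want to find the others. Let $M=ZZ^\top$, where $Z\in\mathbb R^{d\times r}$ has rank $r$, and let $\Omega$ be the set of observed positions. A standard approach is to run a local search method on
$$f(X)=\frac12\sum_{(i,j)\in\Omega}\big[(XX^\top)_{ij}-M_{ij}\big]^2+\lambda\sum_{i=1}^d(\|X_i\|-\alpha)_+^4,\qquad X\in\mathbb R^{d\times r},\tag{1.1}$$
where $X_i$ is the $i$-th row of $X$.

Although $f$ is non-convex, Ge, Lee and Ma [GLM16] proved that all its local minima are global when $\Omega$ is a large enough random set. This explains why local search needs no special starting point. Their sample size grows like $dr^6$, which was later reduced to $dr^4$ [GJZ17] and then to $dr^2$ [CL19], up to logarithms. The matrix has only about $dr$ degrees of freedom. Does a benign landscape need more samples than recovery itself?

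We show that for well-conditioned matrices it does not. For ill-conditioned matrices it does, and we determine how many more.

### 1.1 Main results

We use the sampling model of [GLM16]. Independently for each $i\le j$, the positions $(i,j)$ and $(j,i)$ are placed in $\Omega$ with probability $p$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero eigenvalues of $M$, and let $U\in\mathbb R^{d\times r}$ hold the corresponding orthonormal eigenvectors. Define
$$\kappa=\frac{\sigma_1}{\sigma_r},\qquad \mu=\frac dr\max_i\|U_i\|^2,\qquad \nu=\max_i\|Z_i\|,\qquad p_\star=\frac{\mu r}{d}\big(\log d+\kappa\log(2\mu r\kappa)\big).$$

**Theorem 1.1 (informal; see Theorem 5.1).** *Let $\alpha=2\nu$ and $\lambda\ge p\sigma_1/\alpha^2$. If $p\ge Cp_\star$, then with high probability every local minimum of $f$ satisfies $XX^\top=M$.*

The table compares this with earlier results on the objective (1.1). The incoherence parameter of [GLM16] is $\tilde\mu=\sqrt d\,\nu/\|Z\|_F$, and their condition number is our $\sqrt\kappa$.

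| Source | Sufficient value of $pd$, up to a constant |
|---|---|
| Ge, Lee and Ma [GLM16] | $\max\{\tilde\mu^6\kappa^8r^4,\ \tilde\mu^4\kappa^2r^6\}\log^2d$ |
| Ge, Jin and Zheng [GJZ17] | $\mu^3r^4\kappa^4\log d$ |
| Chen and Li [CL19] | $\mu r\kappa\log d+\mu^2r^2\kappa^2$ |
| This paper | $\mu r\log d+\mu r\kappa\log(2\mu r\kappa)$ |

The comparison can also be made matrix by matrix. Put $K=d\nu^2/\sigma_r$, so that $\mu r\le K\le\min\{\mu,\tilde\mu^2\}\,r\kappa$. The main theorem of [CL19] gives exact recovery when $pd\gtrsim K\log d+K^2$. Theorem 5.1 needs only $pd\gtrsim\mu r\log d+K\log(2K)$. In particular $pd\gtrsim\tilde\mu^2r\kappa\log d$ suffices.

Our second result shows that $p_\star$ cannot be improved.

**Theorem 1.2 (informal; see Theorem 6.1).** *For $r\ge2$, $\mu\ge100$ and any $\kappa\ge1$, there is a matrix with these parameters for which the following holds. If $p\le cp_\star$ and $p=o(1)$, then with high probability, for every $\alpha,\lambda\ge0$, the function $f$ has a local minimum with $XX^\top\ne M$.*

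Theorem 5.1 also covers points that satisfy the optimality conditions only approximately. This is the form of the statement used in the analysis of saddle-escaping algorithms such as perturbed gradient descent [JGN+17]. Appendix B treats noise.

### 1.2 Related Work

**Matrix Completion.** Candès and Recht [CR09] proved exact recovery by nuclear norm minimization, and Candès and Tao [CT10] showed that $p\gtrsim\mu r\log d/d$ is necessary for any method. The convex program was recently shown to attain this rate [Har26a, YCT+26]. Among non-convex methods, Cai, Lu and You [CLY26] came within a logarithm of it using a multiscale initialization, and Hariri [Har26b] attained it with a continuation scheme. These results concern particular algorithms and do not describe the critical points of (1.1). Combined with Theorem 1.2, they show that for large $\kappa$ the objective can have spurious local minima at rates where recovery is easy.

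**Non-convex Optimization.** The closest works are [GLM16, GJZ17, CL19]. From [GLM16] we take the idea of bounding row norms by the first order condition. From [GJZ17] we take the direction $\Delta=X-Z$ and the way the two optimality conditions are combined along it. Chen and Li [CL19] control the sampling error through the spectral norm of the centered sampling pattern, which is the source of their term $K^2$. They tune $\lambda$ differently, and they also treat matrices that are not of low rank, which we do not. Yalçın, Zhang, Lavaei and Sojoudi [YZLS21] construct spurious solutions for instances tailored to a given observation graph, also using independent sets. In our lower bound the matrix is fixed before $\Omega$ is drawn.

**Uniform Concentration.** Our sampling inequality draws on several known ideas.

- Approximating each entry to a precision proportional to its size comes from work on subsampled Fourier matrices [Bou14, HR17].
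- Burstein, Iosevich and Krause [BIK26] use one potential, relative entropy in their case, to pay for the approximations at all scales together.
- Our potential is the log-determinant, whose entrywise strong convexity was exploited by Christiano [Chr14] in online learning.
- Sample compression [LW86] and the ghost sample [VC71] are classical tools of learning theory.

## 2 Preliminaries

### 2.1 Notations

We write $\|A\|$, $\|A\|_F$ and $|A|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. We normalize the sampled inner product as
$$\langle A,B\rangle_\Omega=\frac1p\sum_{(i,j)\in\Omega}A_{ij}B_{ij},\qquad\|A\|_\Omega^2=\langle A,A\rangle_\Omega .$$
We view $\Omega$ as a graph on $[d]$, possibly with loops. Throughout, $d\ge2$ and
$$D=pd,\qquad \rho=\mu r/d,\qquad \mathcal T=\{UA^\top+BU^\top:A,B\in\mathbb R^{d\times r}\}.$$
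Logarithms are natural. The constants in $O(\cdot)$ are absolute. In particular they do not depend on the accuracy parameter $\varepsilon$.

### 2.2 Necessary Conditions for Optimality

A *second order critical point* is a point with $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. Every local minimum is one. It is convenient to work with $F=f/p$. Call row $i$ *heavy* if $\|X_i\|>\alpha$. Set
$$E=XX^\top-M,\qquad \gamma_i=\frac{2\lambda}{p}\cdot\frac{(\|X_i\|-\alpha)^3}{\|X_i\|}\ \text{ for heavy rows},\qquad \gamma_i=0\ \text{ otherwise}.$$
The derivative of $F$ at $X$ in a direction $V$ is
$$\nabla F[V]=2\langle E,VX^\top\rangle_\Omega+2\sum_i\gamma_i\langle X_i,V_i\rangle.\tag{2.1}$$
If $\langle V_i,X_i\rangle=0$ for every heavy row, then
$$\nabla^2F[V,V]=\|XV^\top+VX^\top\|_\Omega^2+2\langle E,VV^\top\rangle_\Omega+2\sum_i\gamma_i\|V_i\|^2.\tag{2.2}$$

## 3 Proof Strategy: concentration without the rank

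Rotate $Z$ to align it with $X$, and put $\Delta=X-Z$ and $Q=\Delta\Delta^\top$. Suppose first that all entries are observed and $\lambda=0$. The argument of [GJZ17] then has two steps. The first order condition along $\Delta$ gives $\langle E,Q\rangle=-\|E\|_F^2$. The Hessian along $\Delta$ therefore equals $\|Q\|_F^2-3\|E\|_F^2$, which is negative unless $E=0$. Two obstacles arise when we repeat this with few samples.

**The sampling error.** The matrices involved are sums of an element of the fixed space $\mathcal T$ and a multiple of $Q$, and $Q$ depends on $\Omega$. The following inequality, proved in Appendix C, handles all of them at once. It places no restriction on the rank of $Q$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $p\ge C_\varepsilon\rho\log d$, then with probability at least $1-d^{-4}$, all $T\in\mathcal T$ and all $Q\succeq0$ satisfy*
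$$\Big|\|T+Q\|_\Omega^2-\|T+Q\|_F^2\Big|\le\varepsilon\big(\|T\|_F^2+\|Q\|_F^2\big)+C_\varepsilon\frac{\log D}{p}\,|Q|_\infty\operatorname{tr}Q.\tag{3.1}$$

For $T=0$, the spectral norm argument gives a bound of this form with $\sqrt D$ in place of $\log D$. This change is what turns $K^2$ into $K\log(2K)$.

**The regularizer.** To use (3.1) we need all rows of $X$ to have norm $O(\alpha)$, and for this we take $\lambda$ large. The regularizer then has large positive curvature in the radial direction of a heavy row, and this can cancel the negative curvature along $\Delta$.

We deal with this by writing $X=ZG+W$ with $0\preceq G\preceq I$, in such a way that the first order condition forces $W$ to be negligible. On heavy rows $W_i$ points roughly along $X_i$. We can therefore subtract a multiple of $W_i$ from $\Delta_i$ to remove its radial part, at almost no cost in the other terms.

## 4 Warm-up: Rank-1 Case

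We illustrate the decomposition when $M=zz^\top$ with $\|z\|=1$, all entries are observed, and $\alpha\ge2\nu$. Choose the sign of $z$ so that $a=\langle x,z\rangle\ge0$. Let $g=\min\{a,1\}$ and $w=x-gz$. A direct computation gives
$$\langle E,wx^\top\rangle=\|wx^\top\|_F^2+(a-1)_+\,(\|x\|^2-a)\ \ge\ \|wx^\top\|_F^2 .$$
Because $g\le1$, each heavy coordinate has $x_iw_i\ge x_i^2/2$. Both terms of (2.1) are thus nonnegative in the direction $w$, however large $\lambda$ is.

It follows that a critical point has $x=gz$. Near such a point the regularizer vanishes, and $f(gz)=(1-g^2)^2/2$. The two optimality conditions leave only $g=1$.

In higher rank $g$ becomes a matrix, which need not commute with $Z^\top Z$. Lemma 5.3 shows that the inequality survives, with no loss in the condition number.

## 5 Rank-r Case

Here is the formal version of Theorem 1.1.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $\alpha\ge2\nu$, $\lambda\ge p\sigma_1/\alpha^2$, and*
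$$p\ge C\left(\frac{\mu r\log d}{d}+\frac{\alpha^2}{\sigma_r}\log\frac{d\alpha^2}{\sigma_r}\right).\tag{5.1}$$
*With probability at least $1-d^{-4}$, every $X$ with $\|\nabla f(X)\|_F\le p\sigma_1\alpha$ and $\nabla^2f(X)\succeq-\frac{p\sigma_r}{100}I$ satisfies*
$$\|XX^\top-M\|_F\le\frac{C\,\|\nabla f(X)\|_F}{p\sqrt{\sigma_r}} .$$
*In particular, every second order critical point has $XX^\top=M$ and $f(X)=0$.*

Since $\nu^2\le\rho\sigma_1$, a large multiple of $p_\star$ satisfies (5.1) whenever $2\nu\le\alpha=O(\sqrt{\rho\sigma_1})$. Since $\sigma_1\le d\nu^2$, the weight $\lambda=pd$ is always allowed.

Fix $X$. After multiplying $Z$ on the right by an orthogonal matrix, we may assume that $Z^\top X$ is symmetric and positive semidefinite. Set
$$\Delta=X-Z,\qquad Q=\Delta\Delta^\top,\qquad\eta=\|E\|_F,$$
and note that $X\Delta^\top+\Delta X^\top=E+Q$. We start with a known estimate (see [GJZ17]), whose proof we include.

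**Lemma 5.2.** *We have $\|Q\|_F^2\le2\eta^2$ and $\sigma_r\|\Delta\|_F^2\le3\eta^2$.*

*Proof.* The matrix $A=Z^\top\Delta$ is symmetric, and $E-Q=Z\Delta^\top+\Delta Z^\top$. Expanding gives
$$\eta^2=\tfrac12\|Q\|_F^2+\tfrac12\|\Delta^\top\Delta+2A\|_F^2+2\langle Z^\top X,\Delta^\top\Delta\rangle .$$
All three terms are nonnegative, which proves the first claim. For the second,
$$2\sigma_r\|\Delta\|_F^2\le2\|Z\Delta^\top\|_F^2+2\|A\|_F^2=\|E-Q\|_F^2\le(1+\sqrt2)^2\eta^2\le 6\eta^2.\qquad\square$$

Next we extend the decomposition of Section 4.

**Lemma 5.3.** *There is a symmetric matrix $G$ with $0\preceq G\preceq I$ such that $Y=ZG$ and $W=X-Y$ satisfy $\|W\|_F\le\|\Delta\|_F$ and*
$$2\langle E,WX^\top\rangle\ge\|WX^\top\|_F^2+\|WY^\top\|_F^2.\tag{5.2}$$
*In particular $\|WX^\top\|_F\le2\eta$.*

*Proof.* Let $G$ minimize $\|X-ZG\|_F$ over symmetric matrices $G\preceq I$. The identity is feasible, so $\|W\|_F\le\|\Delta\|_F$. Put $S=Z^\top Z$, and let $L$ be the symmetric part of $Z^\top W$.

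Optimality says that $\langle L,G'-G\rangle\le0$ for all symmetric $G'\preceq I$. Taking $G'=G-vv^\top$ gives $L\succeq0$. Taking $G'=I$ then gives $\langle L,I-G\rangle=0$, and hence
$$LG=GL=L.$$
The matrix $Z^\top X=SG+Z^\top W$ is symmetric, so
$$Z^\top X=\tfrac12(SG+GS)+L,\qquad Z^\top W=L+\tfrac12(GS-SG).\tag{5.3}$$
Suppose $Gv=gv$ with $v\neq0$ and $g<1$. Then $Lv=0$, so $0\le v^\top Z^\top Xv=g\,v^\top Sv$. This proves $G\succeq0$.

Let $H=X^\top X-Y^\top Y$. By (5.3),
$$H=W^\top W+2L+\Xi,\qquad\text{where }\ \Xi=\tfrac12(G^2S-2GSG+SG^2).$$
The relation $LG=GL=L$ gives $\langle\Xi,L\rangle=0$. Hence $\langle H,L\rangle\ge2\|L\|_F^2$, and so
$$\|H\|_F\ge2\|L\|_F.\tag{5.4}$$
In an eigenbasis of $G$, with eigenvalues $g_a\geq 0$, we have $\Xi_{ab}=\frac12(g_a-g_b)^2S_{ab}$ and $(Y^\top Y)_{ab}=g_ag_bS_{ab}$. Thus $\langle\Xi,Y^\top Y\rangle\ge0$. Also $\langle L,Y^\top Y\rangle=\langle L,S\rangle$. Therefore
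$$\langle H,Y^\top Y\rangle\ge\|WY^\top\|_F^2+2\langle L,S\rangle.\tag{5.5}$$

Finally, since $X^\top W+W^\top X=W^\top W+H$,
$$2\langle XX^\top,WX^\top\rangle=\langle X^\top X,\,W^\top W+H\rangle=\|WX^\top\|_F^2+\|H\|_F^2+\langle H,Y^\top Y\rangle,$$
while (5.3) gives
$$2\langle M,WX^\top\rangle=2\langle Z^\top X,Z^\top W\rangle=2\langle L,S\rangle+2\|L\|_F^2.$$
Subtracting and using (5.4) and (5.5) proves (5.2). The last claim follows by Cauchy–Schwarz. $\square$

From now on $\varepsilon$ is a small absolute constant, chosen in Lemma 5.6, and we work on the event of Theorem 3.1. Note that $d\alpha^2/\sigma_r\ge4$, and that $t/\log t$ is increasing for $t\ge e$. For $C$ large enough, (5.1) therefore implies both the hypothesis of Theorem 3.1 and
$$C_\varepsilon\frac{\log D}{p}\,\alpha^2\le\varepsilon\sigma_r.\tag{5.6}$$

The first order condition keeps the rows of $X$ short.

**Lemma 5.4.** *If $\|\nabla F(X)\|_F\le\sigma_1\alpha$, then $\|X_i\|\le2\alpha$ for all $i$.*

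*Proof.* Suppose $t=\|X_i\|>2\alpha$. Apply (2.1) to $V=e_iX_i$, and use the scalar inequality $2u(u-m)\ge-m^2/2$ on each observed entry of row $i$. This gives
$$t\,\|\nabla F(X)\|_F\ge\frac{4\lambda}{p}\alpha^3t-\frac12\|e_iM_i\|_\Omega^2.\tag{5.7}$$
Since $e_iM_i\in\mathcal T$, (3.1) gives $\|e_iM_i\|_\Omega^2\le2\|M_i\|^2\le2\sigma_1\nu^2\le\sigma_1\alpha^2/2$. The right side of (5.7) is then larger than $3\sigma_1\alpha t$, a contradiction. $\square$

When the rows are short, sampling preserves all the inner products we need.

**Lemma 5.5.** *Suppose $\|X_i\|\le2\alpha$ for all $i$. If $A,A'\in Q+\mathcal T$ have Frobenius norm $O(\eta)$, then $\langle A,A'\rangle_\Omega=\langle A,A'\rangle+O(\varepsilon\eta^2)$.*

*Proof.* We have $|Q|_\infty\le9\alpha^2$. Lemma 5.2 gives $\operatorname{tr}Q\le3\eta^2/\sigma_r$ and $\|Q\|_F=O(\eta)$. Write $A+A'=T_++2Q$ and $A-A'=T_-$, where $T_\pm\in\mathcal T$ have norm $O(\eta)$. By (3.1) and (5.6),
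$$\|A\pm A'\|_\Omega^2=\|A\pm A'\|_F^2+O(\varepsilon\eta^2).$$
Subtract the two identities. $\square$

Each of $X$ and $W$ differs from $\Delta$ by a matrix whose columns lie in the column span of $U$. Hence $E$, $Q$, $WX^\top$, $WW^\top$ and $W\Delta^\top$ all belong to $Q+\mathcal T$. We can now construct the direction of negative curvature.

**Lemma 5.6.** *Let $\varepsilon$ be a small enough absolute constant. Suppose that $\|X_i\|\le2\alpha$ for all $i$, that $\nabla F[W]\le\varepsilon\eta^2$, and that $\nabla F[\Delta]\le\varepsilon\eta^2$. Then some $V$ with $\|V\|_F\le4\|\Delta\|_F$ has $\nabla^2F[V,V]\le-\eta^2/2$.*

*Proof.* On a heavy row, $\|Y_i\|\le\|Z_i\|\le\|X_i\|/2$. Therefore
$$\langle X_i,W_i\rangle,\ \langle X_i,\Delta_i\rangle\in\Big[\tfrac12\|X_i\|^2,\ \tfrac32\|X_i\|^2\Big],\qquad\|W_i\|,\ \|\Delta_i\|\le\tfrac32\|X_i\|.\tag{5.8}$$

*The first order condition along $W$.* By (2.1), Lemma 5.5, (5.2) and (5.8),
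$$\|WX^\top\|_F^2+\|WY^\top\|_F^2+\sum_i\gamma_i\|X_i\|^2=O(\varepsilon\eta^2).\tag{5.9}$$
Since $WW^\top=WX^\top-WY^\top$, we get $\|WW^\top\|_F=O(\sqrt\varepsilon\,\eta)$. It follows that
$$\|W\Delta^\top\|_F^2=\langle W^\top W,\Delta^\top\Delta\rangle\le\|WW^\top\|_F\|Q\|_F=O(\sqrt\varepsilon\,\eta^2).$$
Lemma 5.5 transfers these bounds to the sampled norm:
$$\|WX^\top\|_\Omega+\|WW^\top\|_\Omega+\|W\Delta^\top\|_\Omega=O(\varepsilon^{1/4}\eta).\tag{5.10}$$

*The first order condition along $\Delta$.* By (5.8), the regularizer's contribution to $\nabla F[\Delta]$ is nonnegative. So $\langle E,E+Q\rangle_\Omega\le\varepsilon\eta^2$, and Lemma 5.5 gives
$$\langle E,Q\rangle\le-\eta^2+O(\varepsilon\eta^2).\tag{5.11}$$

*The Hessian.* Let $B$ be the diagonal matrix with $B_{ii}=\langle X_i,\Delta_i\rangle/\langle X_i,W_i\rangle$ on heavy rows and $B_{ii}=0$ elsewhere. By (5.8), $0\le B_{ii}\le3$. Put
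$$V=\Delta-BW.$$
Then $\|V\|_F\le4\|\Delta\|_F$. On heavy rows $\langle V_i,X_i\rangle=0$ and $\|V_i\|\le6\|X_i\|$. Hence (2.2) applies, and its last term is $O(\varepsilon\eta^2)$ by (5.9). For the other terms, write
$$XV^\top+VX^\top=E+Q-BWX^\top-XW^\top B,$$
$$VV^\top=Q-BW\Delta^\top-\Delta W^\top B+BWW^\top B.$$
Transposition preserves $\|\cdot\|_\Omega$, and multiplication by the diagonal matrix $B$ increases it by a factor of at most 3. By (5.10), every term containing $B$ has sampled norm $O(\varepsilon^{1/4}\eta)$. Cauchy–Schwarz and Lemma 5.5 now give
$$\begin{aligned}\nabla^2F[V,V]&=\|E+Q\|_F^2+2\langle E,Q\rangle+O(\varepsilon^{1/4}\eta^2)\\&=\eta^2+4\langle E,Q\rangle+\|Q\|_F^2+O(\varepsilon^{1/4}\eta^2).\end{aligned}$$
By (5.11) and Lemma 5.2 this is at most $-\eta^2+O(\varepsilon^{1/4}\eta^2)$, which is at most $-\eta^2/2$ for small $\varepsilon$. $\square$

*Proof of Theorem 5.1.* We may assume $\eta>0$. By Lemma 5.4, all rows of $X$ have norm at most $2\alpha$. Suppose both gradient hypotheses of Lemma 5.6 hold. By Lemma 5.2, the resulting direction has $\|V\|_F^2\le48\eta^2/\sigma_r$. So $\nabla^2F(X)$ has an eigenvalue at most $-\sigma_r/96$, contrary to assumption. Thus one of the two hypotheses fails, and since $\|W\|_F\le\|\Delta\|_F$,
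$$\varepsilon\eta^2<\|\nabla F(X)\|_F\|\Delta\|_F\le\|\nabla F(X)\|_F\sqrt{3/\sigma_r}\;\eta .$$
Dividing by $\varepsilon\eta$ completes the proof. $\square$

## 6 A Matching Lower Bound

The formal version of Theorem 1.2 is as follows.

**Theorem 6.1.** *Let $d\to\infty$. Let $r\ge2$, $\mu\ge100$, $\kappa\ge1$ and $p=o(1)$ depend on $d$, with $m=d/(\mu r)$ an integer and $p\le10^{-5}p_\star$. There is a matrix $M\succeq0$ of rank $r$, coherence $\mu$ and condition number $\kappa$ for which the following holds with probability $1-o(1)$. For every $\alpha,\lambda\ge0$, the function $f$ has a local minimum $X$ with $XX^\top\ne M$. If also $p>\mu r\log d/(2d)$ and $\alpha\ge\nu$, then $X$ can be chosen with $f(X)>0=f(Z)$.*

The idea is to spend one column of $X$ on a set of rows that has no observed entry inside it. That column costs nothing, and it prevents the weakest component of $M$ from being fitted. The following lemma, proved in Appendix A, provides the set.

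**Lemma 6.2.** *Let $p=o(1)$ and $D\ge100\log d$. Fix disjoint sets $J,O\subseteq[d]$ with $|O|\ge d/2$. With probability $1-o(1)$ there is a set $S\subseteq O$ such that $\Omega\cap(S\times S)=\emptyset$ and every $j\in J$ has at least $\frac1{20}\log D$ neighbors in $S$.*

*Proof of Theorem 6.1.* Take disjoint sets $J_1,\dots,J_{r-1}$ of size $40m$ and $J$ of size $m$. With $a=\sqrt{\kappa/40}$, let
$$Z=\big[\,a\mathbf 1_{J_1},\ \dots,\ a\mathbf 1_{J_{r-1}},\ \mathbf 1_J\,\big].$$
The nonzero eigenvalues of $M$ are $\kappa m$ and $m$, its coherence is $\mu$, and $\nu=\max\{1,a\}$. The set $O$ of zero rows has size at least $d/2$.

If $\lambda>0$ and $\alpha<\nu$, no factor of $M$ is a critical point, because there the loss has zero gradient and the regularizer does not. Since $f$ is coercive, it has a global minimum, and this is the required point.

In all other cases the regularizer vanishes on matrices whose rows have norm at most $\nu$. It is then enough to find such a matrix $X$, with $XX^\top\neq M$, that locally minimizes the unregularized loss $f_0$.

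*Case 1: $pm\le\frac12\log d$.* A given $i\in O$ has no neighbor in $J\cup\{i\}$ with probability $(1-p)^{m+1}$, which is at least $d^{-2/3}$ for large $d$. These events are independent, so with probability $1-o(1)$ one of them occurs. Replace that row of $Z$ by $(0,\dots,0,1)$. The result has $f_0(X)=0$ and $XX^\top\ne M$.

*Case 2: $pm>\frac12\log d$.* Here $D=pm\cdot\mu r>100\log d$. Write $c=10^{-5}$ and $x=2\mu r\kappa$. From $pm\le c\log d+c\kappa\log x$ we get $pm\le2c\kappa\log x$. For large $d$ this implies
$$pm\le4c\kappa\log D.\tag{6.1}$$
Indeed, this is immediate if $x\le D^2$, and otherwise $pm=2\kappa D/x<2\kappa/D$. Since $D\le d$, (6.1) also gives $\kappa\ge1/(8c)$.

By Chernoff bounds, with probability $1-o(1)$, each $j\in J$ has at most $8pm$ neighbors in $J$ and at least $20pm$ neighbors in each $J_l$. With probability $1-o(1)$ the set $\Omega\cap(J\times J)$ is also nonempty. Take $S$ from Lemma 6.2 and put
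$$X=\big[\,a\mathbf 1_{J_1},\ \dots,\ a\mathbf 1_{J_{r-1}},\ a\mathbf 1_S\,\big].$$
The matrix $XX^\top$ agrees with $M$ on all observed entries outside $J\times J$, and it vanishes on $J\times J$. In particular $f_0(X)>0$.

Now compare $X$ with an arbitrary $X'$. An observed entry in $J\times J$ changes the loss by at least $-\langle X'_i,X'_j\rangle\ge-\frac12(\|X_i'\|^2+\|X_j'\|^2)$. No other entry can decrease the loss. Keeping the entries that have exactly one index in $J$, we obtain
$$f_0(X')-f_0(X)\ge\sum_{j\in J}X_j'\Big[\sum_{i\notin J:\,(i,j)\in\Omega}X_i'^\top X_i'-8pm\,I\Big]X_j'^\top.\tag{6.2}$$
At $X'=X$ the inner sum is a diagonal matrix. Its first $r-1$ diagonal entries are at least $20pm\,a^2=\kappa pm/2>8pm$. Its last is at least $\kappa\log D/800$, which exceeds $8pm$ by (6.1). So every bracket is positive definite at $X$, and hence in a neighborhood of $X$. By (6.2), $X$ is a local minimum. $\square$

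These local minima are not strict, since the entries on $S$ can be varied without changing the loss.

The construction also shows that the regularizer cannot be dropped. Take $\lambda=0$ and $M=\mathbf 1_J\mathbf 1_J^\top$ with $|J|=d/2$. Then (6.2), with $d/2$ in place of $8pm$, shows that $\sqrt d\,\mathbf 1_S$ is a spurious local minimum. This holds with probability $1-o(1)$ whenever $100\log d/d\le p=o(1)$.

## 7 Conclusions

Up to constants, the worst-case sampling rate at which (1.1) has no incorrect local minimum is $\frac{\mu r}{d}(\log d+\kappa\log(2\mu r\kappa))$. The first term is needed for any method of recovery. The second reflects the use of one row threshold for components of very different sizes. Can a regularizer that adapts to each scale give a benign landscape at the rate $\mu r\log d/d$ for all $\kappa$? Does the threshold found here also govern the asymmetric problem? We leave both questions open.

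## A Omitted Proof in Section 6

We use a theorem of Frieze [Fri90]. If $p\to0$ and $np\to\infty$, then with probability $1-o(1)$ the largest independent set of $G(n,p)$ has size $(2+o(1))\log(np)/p$.

*Proof of Lemma 6.2.* Put $k=\lceil\frac1{20}\log D\rceil$ and $t=\lfloor1/(p\log D)\rfloor$. Expose the loops in $O$. With probability $1-o(1)$ we can choose disjoint loop-free sets $O_1,O_2\subseteq O$ of size $\lceil d/5\rceil$. Next expose the edges inside $O_1$. By Frieze's theorem, with probability $1-o(1)$ there is an independent set $S_1\subseteq O_1$ with $p|S_1|\ge1.9\log D$. Condition on all of this.

We now repair $S_1$. Expose the edges between $J$ and $O$, and start with $S=S_1$ and a pool $P=O_2$. While some $j\in J$ has fewer than $k$ neighbors in $S$ and has a neighbor $v\in P$, perform the following step.

> Move $v$ from $P$ to $S$. Expose the edges from $v$ to $(S\cap S_1)\cup P$, and delete the neighbors found from $S$ and $P$.

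The set $S$ stays independent, and a vertex added from the pool is never deleted. Each step examines only pairs not examined before. We may therefore generate the outcomes in advance. Let $N_1,N_2,\dots$ be independent random subsets of $O$, each containing every vertex independently with probability $p$, and independent of the edges at $J$. Step $u$ deletes the examined vertices that lie in $N_u$.

Let $S'$ and $O'$ be what remains of $S_1$ and $O_2$ after removing $N_1\cup\dots\cup N_t$. Each vertex survives independently with probability $(1-p)^t=1-o(1)$.

For $j\in J$, the number of neighbors in $O'$ is binomial with mean at least $D/6$. It is less than $k$ with probability at most $e^{-D/48}\le d^{-2}$. So with probability $1-o(1)$, every $j\in J$ has at least $k$ neighbors in $O'$.

Call $j$ *weak* if it has fewer than $k$ neighbors in $S'$. The number $n_j$ of these neighbors is binomial with mean at least $1.8\log D$. Hence
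$$\mathbb P[j\text{ is weak}]\le e^{3(k-1)}\,\mathbb E\,e^{-3n_j}\le D^{\,0.15-1.8(1-e^{-3})}\le D^{-3/2}.$$
The expected number of weak vertices is at most $D^{-1/2}/p$. By Markov's inequality, with probability $1-o(1)$, $k$ times their number is at most $1/(p\log D)$. Being an integer, it is then at most $t$.

As long as at most $t$ steps have been made, we have $S'\subseteq S$ and $O'\subseteq S\cup P$. During this time, any $j$ with fewer than $k$ neighbors in $S$ is weak and has a neighbor in $P$. Each weak vertex causes at most $k$ steps, because added vertices stay in $S$. So the process stops within $t$ steps, and then every $j\in J$ has at least $k$ neighbors in $S$. $\square$

## B Handling Noise

Suppose we observe the entries of $M+N$, where $N$ is symmetric. Let $\tilde f$ be the objective (1.1) with $M+N$ in place of $M$.

**Theorem B.1.** *Under the hypotheses of Theorem 5.1, the following holds with probability at least $1-d^{-4}$. For every symmetric $N$ with $\|P_\Omega(N)\|^2\le\lambda\alpha^4$, every second order critical point of $\tilde f$ satisfies*
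$$\|XX^\top-M\|_F=O\big(\sqrt r\,\|P_\Omega(N)\|/p\big).$$

Since $\lambda$ may be taken as large as we like, any noise level is allowed.

*Proof.* Let $\zeta=\|P_\Omega(N)\|/p$. Inequality (5.7) holds for $\tilde f/p$ with $M+N$ in place of $M$. Moreover,
$$\tfrac12\|e_i(M+N)_i\|_\Omega^2\le\tfrac12\sigma_1\alpha^2+\|P_\Omega(N)\|^2/p\le2\lambda\alpha^4/p.$$
So all rows of $X$ have norm at most $2\alpha$.

Up to an additive constant, $F(X)=\tilde f(X)/p+\langle N,XX^\top\rangle_\Omega$. The matrices $WX^\top$ and $E+Q$ have rank at most $r$ and $2r$ respectively. The first order condition and Lemmas 5.2 and 5.3 therefore give
$$\nabla F[W]=2\langle N,WX^\top\rangle_\Omega\le4\sqrt r\,\zeta\eta,\qquad\nabla F[\Delta]=\langle N,E+Q\rangle_\Omega\le4\sqrt r\,\zeta\eta .$$
For $\|V\|_F\le4\|\Delta\|_F$, the second order condition gives
$$\nabla^2F[V,V]\ge2\langle N,VV^\top\rangle_\Omega\ge-32\zeta\operatorname{tr}Q\ge-32\sqrt{2r}\,\zeta\eta .$$
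If $\eta>100\sqrt r\,\zeta/\varepsilon$, these bounds contradict Lemma 5.6. $\square$

## C Concentration Inequality

We prove Theorem 3.1. It is enough to do so for $\varepsilon\le1/8$ and with $O(\varepsilon)$ in place of $\varepsilon$ in (3.1). Since $\rho\ge1/d$, we have $d\ge D\ge C_\varepsilon\log d$. So both $d$ and $D$ may be assumed large in terms of $\varepsilon$.

The projection of $e_ie_j^\top$ onto $\mathcal T$ has squared norm at most $\|U_i\|^2+\|U_j\|^2\le2\rho$. Hence
$$|T|_\infty^2\le2\rho\|T\|_F^2\qquad\text{for all }T\in\mathcal T.\tag{C.1}$$

We first collect three standard properties of $\Omega$. The first goes back to [CR09].

**Lemma C.1.** *Each of the following holds with probability at least $1-d^{-5}$.*

*(a) $\big|\|T\|_\Omega^2-\|T\|_F^2\big|\le\varepsilon\|T\|_F^2$ for all $T\in\mathcal T$.*

*(b) Every row of $\Omega$ has at most $2D$ entries.*

*(c) Every set of $s\le d/D^2$ vertices spans at most $12s$ edges, counting loops.*

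*Proof.* By (C.1), the form $\|T\|_\Omega^2$ on $\mathcal T$ is a sum of independent positive semidefinite forms of norm at most $4\rho/p$. Its mean is $\|T\|_F^2$. By the matrix Chernoff inequality [Tro12], (a) fails with probability at most $2d^2\exp(-\varepsilon^2p/(12\rho))$. Part (b) follows from the scalar Chernoff bound.

For (c), note that $sp\le\sqrt{s/d}$ when $s\le d/D^2$. The failure probability is thus at most
$$\sum_{1\le s\le d/D^2}\Big(\frac{ed}{s}\Big)^s\Big(\frac{esp}{12}\Big)^{12s}\le\sum_{1\le s\le d}\big(e^{-16}(s/d)^5\big)^s\le d^{-5}.\qquad\square$$

Next we show that a strongly convex potential lets us approximate a matrix from a few of its entries, with one budget covering all accuracies.

Fix a nonempty $\Lambda\subseteq[d]^2$ and $h>0$. Let $\mathcal C$ be a compact convex set of matrices containing $0$. Let $\Phi\ge0$ be a smooth function on $\mathcal C$ with $\Phi(0)=0$ and
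$$\nabla^2\Phi(A)[H,H]\ge|H|_\infty^2\qquad\text{for }A\in\mathcal C,\ H\in\mathcal C-\mathcal C.\tag{C.2}$$
A *record* is a triple $(i,j,v)$ with $(i,j)\in\Lambda$, $v\in h\mathbb Z$ and $|v|\le\max_{A\in\mathcal C}|A|_\infty$. A matrix $A$ *fits* the record if $|A_{ij}-v|\le h$. A set $\mathcal I$ of records is *feasible* if some member of $\mathcal C$ fits them all. In that case $A_{\mathcal I}$ denotes the unique such member that minimizes $\Phi$. Note that $A_\emptyset=0$.

**Lemma C.2.** *For every $A\in\mathcal C$ there are feasible sets $\mathcal I(\delta)$, for $\delta\ge4h$, with the following properties. The matrices $A$ and $A_{\mathcal I(\delta)}$ differ by at most $\delta$ at every position of $\Lambda$. The set $\mathcal I(\delta)$ is empty for $\delta\ge|A|_\infty$. Finally,*
$$\int_{4h}^\infty2\delta\,|\mathcal I(\delta)|\,d\delta\le8\Phi(A).$$

*Proof.* Start from $\mathcal I_0=\emptyset$. Let $a_k$ be the largest absolute entry of $A-A_{\mathcal I_k}$ on $\Lambda$. If $a_k\le4h$, stop. Otherwise form $\mathcal I_{k+1}$ by adding a record that $A$ fits, at a position where $a_k$ is attained.

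At that position $A_{\mathcal I_{k+1}}$ is within $2h$ of $A$. So $|A_{\mathcal I_{k+1}}-A_{\mathcal I_k}|_\infty\ge a_k/2$. Also, $A_{\mathcal I_{k+1}}$ lies in the convex set over which $A_{\mathcal I_k}$ minimizes $\Phi$. By (C.2),
$$\Phi(A_{\mathcal I_{k+1}})\ge\Phi(A_{\mathcal I_k})+a_k^2/8.$$
All these values are at most $\Phi(A)$, since $A$ fits every record used. Hence the procedure stops at some index $n$, and $\sum_{k<n}a_k^2\le8\Phi(A)$.

Let $\mathcal I(\delta)$ be the first $\mathcal I_k$ with $a_k\le\delta$. Then $|\mathcal I(\delta)|\le\#\{k<n:a_k>\delta\}$, and integrating proves the bound. $\square$

We apply the lemma to two sets:
$$\mathcal C_1=\{T\in\mathcal T:\|T\|_F\le d^2\},\qquad\Phi_1(T)=\rho\|T\|_F^2,$$
$$\mathcal C_2=\{Q\succeq0:|Q|_\infty\le1\},\qquad\Phi_2(Q)=4\big(\operatorname{tr}Q-\log\det(I+Q)\big)\le4\operatorname{tr}Q.$$
For $\Phi_1$, condition (C.2) is (C.1). For $\Phi_2$, put $P=I+Q$. Its second derivative along $H$ is $4\|P^{-1/2}HP^{-1/2}\|_F^2$, and (C.2) follows from
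$$|H_{ij}|\le\sqrt{P_{ii}P_{jj}}\,\|P^{-1/2}HP^{-1/2}\|\le2\|P^{-1/2}HP^{-1/2}\|_F.$$

The next lemma is the main case of Theorem 3.1.

**Lemma C.3.** *With probability at least $1-6d^{-5}$, the following holds for all $T\in\mathcal C_1$ and all $Q\in\mathcal C_2$ with $\operatorname{tr}Q\ge\max\{1,d/D^3\}$. Writing $A=T+Q$ and $\mathcal H=\rho\|T\|_F^2\log d+\operatorname{tr}Q\cdot\log D$, we have*
$$\|P_\Omega(A)\|_F^2=(1+O(\varepsilon))\,p\|A\|_F^2+O(\varepsilon^{-3}\mathcal H).$$

*Proof.* Let $\Omega'$ be an independent copy of $\Omega$, and let $\Lambda=\Omega\cup\Omega'$. By Lemma C.1(b), $|\Lambda|\le4dD$ except with probability $2d^{-5}$. Condition on such a $\Lambda$. We may assume it is nonempty, since otherwise (C.4) below is trivial. Each unordered pair of $\Lambda$ now lies in $\Omega$ independently with probability $q=1/(2-p)$. The same is true of $\Omega'$.

*Counting the approximations.* Take $h=D^{-2}$. There are at most $d^7$ records for $\mathcal C_1$ and at most $12dD^3$ for $\mathcal C_2$. For a pair of feasible sets $(\mathcal I_1,\mathcal I_2)$, let $\widehat A$ be the sum of the two associated minimizers, and define the cost
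$$\ell=|\mathcal I_1|\log d+|\mathcal I_2|\log D+\mathbf 1_{\{\mathcal I_2\ne\emptyset\}}\,d/D^3 .$$
Since $\log d\le3\log D+d/D^3$, we have $\ell\ge\frac13\log d$ unless both sets are empty. Summing over all pairs gives
$$\sum e^{-12\ell}\le(1+d^{-12})^{d^7}\Big(1+e^{-12d/D^3}(1+D^{-12})^{12dD^3}\Big)\le4.$$

For a fixed $S\subseteq\Lambda$, the count $|S\cap\Omega|$ is a sum of independent variables in $[0,2]$, with mean $q|S|$ and variance at most $2q|S|$. By Bernstein's inequality, it lies within $\varepsilon q|S|+3u/\varepsilon$ of its mean except with probability $2e^{-u}$.

Each $\widehat A$ has at most $d^2$ distinct nonempty level sets $\{(i,j)\in\Lambda:|\widehat A_{ij}|>t\}$ with $t>0$. It has none when both record sets are empty. Take $u=36\ell$ and apply a union bound. Except with probability $2d^2\cdot d^{-8}\cdot4=8d^{-6}$, every level set $S$ of every $\widehat A$ satisfies
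$$\big||S\cap\Omega|-q|S|\big|\le\varepsilon q|S|+108\,\ell/\varepsilon.\tag{C.3}$$

*Integrating over the levels.* Fix $A=T+Q$, and let $S_t=\{(i,j)\in\Lambda:|A_{ij}|>t\}$. For $t\ge t_0=4h/\varepsilon$, apply Lemma C.2 to $T$ and to $Q$ with $\delta=\varepsilon t$. This gives a matrix $\widehat A$, of cost $\ell_t$, that is within $2\varepsilon t$ of $A$ on $\Lambda$. As subsets of $\Lambda$,
$$S_{(1+4\varepsilon)t}\subseteq\{|\widehat A|>(1+2\varepsilon)t\}\subseteq S_t\subseteq\{|\widehat A|>(1-2\varepsilon)t\}\subseteq S_{(1-4\varepsilon)t}.$$
By (C.3),
$$(1-\varepsilon)q|S_{(1+4\varepsilon)t}|-\frac{108\ell_t}{\varepsilon}\le|S_t\cap\Omega|\le(1+\varepsilon)q|S_{(1-4\varepsilon)t}|+\frac{108\ell_t}{\varepsilon}.$$
We integrate this against $2t\,dt$, using
$$\int_0^\infty2t|S_t\cap\Omega|\,dt=\|P_\Omega(A)\|_F^2,\qquad\int_0^\infty2t|S_t|\,dt=\|P_\Lambda(A)\|_F^2.$$
The range $t<t_0$ contributes $O(t_0^2|\Lambda|)=O(\varepsilon^{-2}d/D^3)$ to each integral. The record set for $Q$ is empty when $\varepsilon t\ge1$, so Lemma C.2 gives
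$$\int_{t_0}^\infty2t\,\ell_t\,dt\le\varepsilon^{-2}\big(8\rho\|T\|_F^2\log d+32\operatorname{tr}Q\cdot\log D+d/D^3\big).$$
Since $d/D^3\le\operatorname{tr}Q$, we conclude that
$$\|P_\Omega(A)\|_F^2=(1+O(\varepsilon))\,q\|P_\Lambda(A)\|_F^2+O(\varepsilon^{-3}\mathcal H).$$
The same argument applies to $\Omega'$. So, except with probability $2d^{-5}+16d^{-6}\le3d^{-5}$ over $(\Omega,\Omega')$, all the matrices $A$ in the statement satisfy
$$\|P_\Omega(A)\|_F^2=(1+O(\varepsilon))\|P_{\Omega'}(A)\|_F^2+O(\varepsilon^{-3}\mathcal H).\tag{C.4}$$

*Removing the second sample.* Call $\Omega$ *good* if, conditionally on $\Omega$, (C.4) holds for all $A$ with probability greater than $1/2$. By Markov's inequality, $\Omega$ is good with probability at least $1-6d^{-5}$.

Fix a good $\Omega$ and any $A$. The variable $\|P_{\Omega'}(A)\|_F^2$ has mean $p\|A\|_F^2$ and variance at most $2p|A|_\infty^2\|A\|_F^2$. By Chebyshev's inequality, with probability at least $1/2$,
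$$\big|\|P_{\Omega'}(A)\|_F^2-p\|A\|_F^2\big|\le2\sqrt p\,|A|_\infty\|A\|_F\le\varepsilon p\|A\|_F^2+|A|_\infty^2/\varepsilon .$$
Hence some $\Omega'$ satisfies both this bound and (C.4). By (C.1), $|A|_\infty^2\le4\rho\|T\|_F^2+2=O(\mathcal H)$, and the lemma follows. $\square$

*Proof of Theorem 3.1.* The events of Lemmas C.1 and C.3 hold together with probability at least $1-9d^{-5}\ge1-d^{-4}$. The case $Q=0$ is Lemma C.1(a). Otherwise, by homogeneity, assume $|Q|_\infty=1$. Then $\tau=\operatorname{tr}Q\ge1$. Lemma C.1(a) and Cauchy–Schwarz give
$$\big|\|T+Q\|_\Omega^2-\|T+Q\|_F^2\big|\le4\varepsilon\|T\|_F^2+\frac2\varepsilon\big(\|Q\|_\Omega^2+\|Q\|_F^2\big).\tag{C.5}$$

*Case 1: $\|T\|_F>d^2$.* By Lemma C.1(b), $\|Q\|_\Omega^2+\|Q\|_F^2\le3d^2\le\varepsilon^2\|T\|_F^2$. So (C.5) suffices.

*Case 2: $\tau<d/D^3$.* The set $B=\{i:Q_{ii}>1/D\}$ has at most $d/D^2$ elements. We use $Q_{ij}^2\le Q_{ii}Q_{jj}$. By Lemma C.1(b), the observed entries with an index outside $B$ contribute at most $4\tau$ to $\|P_\Omega(Q)\|_F^2$.

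By Lemma C.1(c), every nonempty subset of $B$ has a vertex that lies in at most 24 of the edges it spans. Remove such vertices one at a time, and charge each edge to its first removed endpoint $i$, using $Q_{ij}^2\le Q_{ii}$. This shows that the observed entries inside $B\times B$ contribute at most $48\tau$.

Finally, $p\|Q\|_F^2\le p\tau^2\le\tau$. Hence $\|Q\|_\Omega^2+\|Q\|_F^2\le53\tau/p$, and (C.5) suffices again.

*Case 3: $\|T\|_F\le d^2$ and $\tau\ge d/D^3$.* Apply Lemma C.3 and divide by $p$. For $C_\varepsilon\ge\varepsilon^{-4}$ we have $\varepsilon^{-3}\rho\log d/p\le\varepsilon$. The error is therefore
$$O(\varepsilon)\big(\|T\|_F^2+\|Q\|_F^2\big)+O\big(\varepsilon^{-3}\tau\log D/p\big),$$
as required. $\square$
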